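# Online Generalized Eigenvalue Decomposition: A Logarithmic Potential and Diffusion-Free Convergence Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic generalized Hebbian algorithm (SGHA) estimates a leading generalized eigenvector from streaming data without inverting a matrix. Li, Chen, Yang, Haupt and Zhao derived its global convergence rate by diffusion approximation. We give a short, elementary proof. One logarithmic potential controls both the direction and the length of the mean trajectory. Two second-moment recursions then give the rate for the discrete iterates. The published statement omits a sign ambiguity and a positivity condition. We supply both, and cover every initial point from which the limiting process converges to a stable optimum. A separate short argument removes the assumption that the two matrices commute.

## 1 Introduction

We study the leading generalized eigenvector (GEV) problem

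$$x^*\in\operatorname{argmax}_{x\in\mathbb R^d}\ x^\top Ax\quad\text{subject to}\quad x^\top Bx=1,\tag{1}$$

where $d\ge2$, $A$ is symmetric and $B\succ0$. Given a stream of samples $A^{(k)},B^{(k)}$ and a step size $\eta$, SGHA computes

$$X^{(k+1)}=X^{(k)}+\eta\,G_k(X^{(k)}),\qquad G_k(x)=A^{(k)}x-(x^\top A^{(k)}x)\,B^{(k)}x.\tag{2}$$

Li et al. [10] analyze (2) in the following setting.

**Assumption 1.** *(a) The sequences $A^{(k)}$ and $B^{(k)}$ are i.i.d. and independent of each other, with means $A$ and $B$. (b) In some orthonormal basis, $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $B=\operatorname{diag}(\mu_1,\dots,\mu_d)$, and the ratios $\beta_i=\lambda_i/\mu_i$ satisfy $\beta_1>\beta_2\ge\dots\ge\beta_d$. (c) $\mathbb E\|A^{(k)}\|^2\le C_0$ and $\mathbb E\|B^{(k)}\|^2\le C_1$ in spectral norm.*

We work in this basis and take $x^*=e_1/\sqrt{\mu_1}$. Write $\mathsf{gap}=\beta_1-\beta_2$, $\mu_{\min}=\min_{i\ge2}\mu_i$ and $\mu_{\max}=\max_{i\ge2}\mu_i$. Let $w^\eta(t)=B^{1/2}X^{(\lfloor t/\eta\rfloor)}$ and $W^*=e_1$, and put

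$$\eta_\epsilon=\frac{\epsilon\cdot\mathsf{gap}}{d\,(C_0C_1/\mu_1+\mu_{\max}C_1)},\qquad T_\epsilon=\frac1{\mathsf{gap}\cdot\mu_{\min}}\log\frac{d^{1+\mu_{\max}/\mu_1}}{\epsilon\cdot\mathsf{gap}}.$$

The main theorem of [10], its Theorem 4, asserts that for small $\epsilon$ and $\eta\asymp\eta_\epsilon$, a random initialization gives $\|w^\eta(T)-W^*\|^2\le\epsilon$ with probability at least $3/4$ at a time $T=O(T_\epsilon)$.

The argument in [10] combines a weak ODE limit for the ratios $w_i^{\mu_1}/w_1^{\mu_i}$, a separate treatment of the norm, and a weak SDE limit near the optimum. The extended version [4] also uses diffusion approximation, and we know of no other proof. As noted in [9], that analysis does not directly give discrete-time rates and leaves noncommuting matrices untreated. Finite-sample guarantees are available for $B=I$ [5] and for other online GEV algorithms [2, 9]. An early stochastic approximation analysis of adaptive GEV algorithms is [3].

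Our first aim is to replace the ratios and the norm argument by a single drift inequality. The potential is built from Volterra's function $u-1-\log u$, a classical tool for competition models [6]. Logarithmic Lyapunov functions for principal component flows appear in [13]. Our second aim is to replace both weak limits by direct estimates. Comparing iterates with a mean trajectory is the standard ODE method [7, 14], and here it reduces to two scalar recursions. The proof of the main theorem uses only calculus, Markov's inequality and Fatou's lemma.

## 2 Characterization of the Mean Trajectory

By independence, the mean of $G_k(x)$ is

$$f(x)=Ax-(x^\top Ax)Bx.$$

Let $y(t)$ solve $\dot y=f(y)$ with $y(0)=x_0$. We have $f(x^*)=0$, and

$$H:=-Df(x^*)=\operatorname{diag}\big(2\lambda_1,\ \mu_2(\beta_1-\beta_2),\ \dots,\ \mu_d(\beta_1-\beta_d)\big).$$

The case $\beta_1=0$ is excluded in [10], and $x^*$ is unstable if $\beta_1<0$. We therefore take $\beta_1>0$ and define

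$$g=\min\{\mathsf{gap},\beta_1\},\qquad\gamma=\min\{\mathsf{gap}\cdot\mu_{\min},\,2\lambda_1\},\qquad m=\min_{1\le i\le d}\mu_i.$$

Then $g=\mathsf{gap}$ whenever $A\succeq0$, and in all cases

$$H\succeq\gamma I,\qquad H\succeq gB.\tag{3}$$

**Definition 1.** *A point $x_0$ is **admissible** if its first coordinate is nonzero and $y(t_0)^\top Ay(t_0)>0$ for some $t_0\ge0$.*

If $A\succeq0$, every point with nonzero first coordinate is admissible with $t_0=0$. A uniformly random unit vector is then admissible almost surely. Since $G_k$ and $f$ are odd, it suffices to treat points whose first coordinate is positive.

### 2.1 Potential and Drift Inequality

On the half-space $x_1>0$, define

$$\Phi(x)=\|x\|^2-\frac{1+\log(\mu_1x_1^2)}{\mu_1}.$$

**Lemma 2 (Drift Inequality).** *For $x_1>0$ we have $\Phi(x)\ge\|x-x^*\|^2$. If also $x^\top Ax\ge0$, then*

$$\langle\nabla\Phi(x),f(x)\rangle\le-2g\,\big(1-e^{-m\Phi(x)}\big).$$

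*Proof.* Put $q=x^\top Ax$, $b=x^\top Bx$ and $u=\mu_1x_1^2$. The first claim follows from

$$\Phi(x)-\|x-x^*\|^2=\tfrac2{\mu_1}\big(\sqrt u-1-\log\sqrt u\big)\ge0.$$

Since $\langle x,f(x)\rangle=q(1-b)$ and $f_1(x)=\mu_1(\beta_1-q)x_1$, we have

$$\tfrac12\langle\nabla\Phi(x),f(x)\rangle=q(2-b)-\beta_1.$$

Now $0\le q\le(\beta_1-g)b+gu$, because $\beta_i\le\beta_1-g$ for $i\ge2$. Using $2-b\le e^{1-b}$ and then $be^{1-b}\le1$, we obtain

$$q(2-b)\le\big((\beta_1-g)b+gu\big)e^{1-b}\le\beta_1-g+g\,ue^{1-b}.$$

Finally, $ue^{1-b}\le e^{-m\Phi(x)}$, because

$$m\Phi(x)=m\sum_{i\ge2}x_i^2+\frac m{\mu_1}(u-1-\log u)\le(b-u)+(u-1-\log u)=b-1-\log u.\qquad\square$$

### 2.2 Admissible vs. Inadmissible Initial Point

**Lemma 3.** *If $x_0$ is admissible with positive first coordinate, then $y(t)$ exists for all $t\ge0$, and for some constant $K$,*

$$\|y(t)-x^*\|\le Ke^{-\gamma t/2}.\tag{4}$$

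*Proof.* With $q=y^\top Ay$, we have

$$\dot y_1=\mu_1(\beta_1-q)\,y_1,\qquad\dot q=2\|Ay\|^2-2\langle Ay,By\rangle q\ge-2\langle Ay,By\rangle q.$$

Hence $y_1$ stays positive, and so does $q$ from time $t_0$ on. By Lemma 2, $\Psi=e^{m\Phi(y)}-1$ satisfies $\dot\Psi\le-2mg\Psi$ for $t\ge t_0$. Thus

$$m\|y(t)-x^*\|^2\le\Psi(t)\le\exp\big(m\Phi(y(t_0))-2mg(t-t_0)\big).\tag{5}$$

The solution is therefore bounded, exists for all time, and tends to $x^*$. Since $f(y)=-H(y-x^*)+O(\|y-x^*\|^2)$ and $H\succeq\gamma I$, for all large $t$ we have $\frac{d}{dt}\|y-x^*\|^2\le-\gamma\|y-x^*\|^2$. This gives (4). $\square$

Conversely, a zero first coordinate stays zero, and $y(t)\to\pm x^*$ forces $q\to\beta_1>0$. So **$y(t)\to\pm x^*$ if and only if $x_0$ is admissible.**

## 3 Stochastic Convergence without Diffusion Approximation

### 3.1 Examples and Scope of the Statement

Three points must be made precise for the statement in [10] to hold. The examples use noiseless samples and a uniformly random unit initial vector.

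**(1) Sign.** The update is odd, so the iterate is as likely to approach $-W^*$ as $W^*$. The error must be measured up to sign.

**(2) Positivity.** Take $A=-\operatorname{diag}(1,2)$, $B=I/2$ and $\eta\le1/2$. On the unit ball, each step multiplies each coordinate by a number in $[0,1]$. Hence $\|w^\eta(t)\|\le1/\sqrt2$ for all $t$, and the conclusion fails.

Nor does $\beta_1>0$ guarantee admissibility. For $A=\operatorname{diag}(1,-1)$, $B=10I$ and $x_0=(\cos\theta,\sin\theta)$, we have
$$y(t)=e^{tA}x_0\big/\sqrt{10\|e^{tA}x_0\|^2-9}.$$
This blows up when $|\sin\theta|>|\cos\theta|$ and $|\sin2\theta|<0.9$, an event of probability greater than $1/3$.

**(3) Implied constants.** The constant in $O(T_\epsilon)$ cannot be universal. Take $A=\operatorname{diag}(2s,1)$ and $B=\operatorname{diag}(s,1)$, with $0<s\le1/4$ and $\eta\le1/2$. Up to coordinate signs, $W^{(k)}=B^{1/2}X^{(k)}$ stays in $[0,1]^2$, with $W_1^{(0)}\le1/2$ and
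$$1-W_1^{(k+1)}\ge(1-4s\eta)(1-W_1^{(k)}).$$
Accuracy $\epsilon$ thus takes time at least $\frac1{16s}\log\frac1{4\epsilon}$, whereas $T_\epsilon\sim\log\frac1\epsilon$. This is why $\gamma$ contains $2\lambda_1$.

Similarly, the constant in $\eta\asymp\eta_\epsilon$ refers to a scale for $B$. Replacing $(B^{(k)},X^{(0)})$ by $(sB^{(k)},X^{(0)}/\sqrt s)$ leaves $w^\eta$ unchanged, but multiplies $\eta_\epsilon$ by a factor of order $s^{-2}$ for small $s$. We give both constants explicitly.

### 3.2 Convergence Analysis

**Theorem 4.** *Let Assumption 1 hold. Let $X^{(0)}$ be independent of the samples and almost surely admissible, as is the case for a uniformly random unit vector when $A\succeq0$. Fix $0<c\le\frac{d\mu_1^2\,g}{20\,\mathsf{gap}}$, and set*

$$\eta=c\,\eta_\epsilon,\qquad T=\frac3\gamma\log\frac1\eta.$$

*Then for all sufficiently small $\epsilon>0$,*

$$\mathbb P\Big(\min_\pm\|w^\eta(T)\pm W^*\|^2\le\epsilon\Big)\ge\frac34\qquad\text{and}\qquad T\le6\max\Big\{1,\frac{\mathsf{gap}\cdot\mu_{\min}}{2\lambda_1}\Big\}\,T_\epsilon.$$

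For example, if $A\succeq0$ and $\mu_1\ge\max\{d^{-1/2},\mu_{\min}/2\}$, we may take $\eta=\eta_\epsilon/20$, and then $T\le6T_\epsilon$. As in [10], the result is asymptotic: how small $\epsilon$ must be depends on the instance.

The proof has two steps. We first confine the iterates to a thin tube around $y$. We then bound their mean square error once the tube has reached $x^*$.

Fix an admissible $X^{(0)}=x_0$ with positive first coordinate, and define

$$\delta=\eta^{1/3},\qquad y^{(k)}=y(k\eta),\qquad\Delta_k=X^{(k)}-y^{(k)},\qquad\tau=\inf\{k:\|\Delta_k\|>\delta\}.$$

We assume $\eta<\min\{1,1/\|H\|\}$. We write $\|x\|_B^2=x^\top Bx$, and $\mathbb E_k$ for expectation given the samples with index below $k$. The letter $K$ and the symbol $O(\cdot)$ involve constants that may depend on the instance and on $x_0$, but not on $\eta$, $k$ or $N$.

**Tube Estimate:** The exponential convergence (4) keeps the Gronwall factor bounded for all time.

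**Lemma 5.** *For every $N\ge1$, we have $\mathbb P(\tau\le N)\le KN\eta^{4/3}$.*

*Proof.* The trajectory $y$ is bounded, so $y^{(k+1)}=y^{(k)}+\eta f(y^{(k)})+O(\eta^2)$. On $\{\tau>k\}$, the iterate $X^{(k)}$ lies in a fixed bounded set, so $\mathbb E_k\|G_k(X^{(k)})\|^2\le K$ by Assumption 1(a) and (c). Expanding the square gives, on this event,

$$\mathbb E_k\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2+2\eta\,\langle\Delta_k,f(X^{(k)})-f(y^{(k)})\rangle+K\eta^2.$$

By (4), $Df=-H+O(e^{-\gamma k\eta/2}+\delta)$ on the segment from $y^{(k)}$ to $X^{(k)}$. Since $H\succeq0$, the inner product is at most $Ke^{-\gamma k\eta/2}\|\Delta_k\|^2+K\delta^3$. As $\delta^3=\eta$, the numbers $s_k=\mathbb E\|\Delta_{k\wedge\tau}\|^2$ satisfy

$$s_{k+1}\le\big(1+K\eta e^{-\gamma k\eta/2}\big)s_k+K\eta^2,\qquad s_0=0.$$

Because $\sum_k\eta e^{-\gamma k\eta/2}\le1+2/\gamma$, it follows that $s_N\le KN\eta^2$. Markov's inequality gives $\mathbb P(\tau\le N)\le s_N/\delta^2\le KN\eta^{4/3}$. $\square$

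**Variance Estimate:** Near $x^*$, the nonlinear terms contribute less than the noise. Let $\sigma^2=\mathbb E\|G_k(x^*)\|^2$ and $n=\lceil\log(1/\eta)/(\gamma\eta)\rceil$.

**Lemma 6.** *For every $N\ge2n$,*

$$\mathbb E\big[\|X^{(N)}-x^*\|_B^2\,\mathbf 1_{\tau>N}\big]\le\eta\,(\sigma^2+K\delta)/g.$$

*Proof.* Let $o$ be a unit eigenvector of $H$ with eigenvalue $h\ge\gamma$. Put $z_k=\langle o,X^{(k)}-x^*\rangle$ and $v_o(x)=\mathbb E\langle o,G_k(x)\rangle^2$. By Assumption 1(a) and (c), $v_o$ is a polynomial with finite coefficients, so it is locally Lipschitz.

For $k\ge n$, (4) gives $\|X^{(k)}-x^*\|\le\delta+K\sqrt\eta\le K\delta$ on $\{\tau>k\}$. On this event, $z_{k+1}$ has conditional mean $(1-\eta h)z_k+\eta h\rho_k$ with $\rho_k=O(\delta^2)$. Its conditional variance is at most $\eta^2(v_o(x^*)+K\delta)$. By convexity, the square of the mean is at most

$$(1-\eta h)z_k^2+\eta h\rho_k^2\le(1-\eta h)z_k^2+K\eta^2\delta.$$

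Since $\mathbf 1_{\tau>k+1}\le\mathbf 1_{\tau>k}$, the numbers $p_k=\mathbb E[z_k^2\mathbf 1_{\tau>k}]$ satisfy

$$p_{k+1}\le(1-\eta h)p_k+\eta^2\big(v_o(x^*)+K\delta\big)\qquad(k\ge n).$$

We have $p_n\le K\delta^2$ and $(1-\eta h)^{N-n}\le e^{-\gamma\eta n}\le\eta$. Summing the geometric series therefore gives $hp_N\le\eta(v_o(x^*)+K\delta)$. Add these bounds over an orthonormal eigenbasis of $H$, and use $\sum_ov_o(x^*)=\sigma^2$ and $H\succeq gB$. $\square$

*Proof of Theorem 4.* Let $N=\lfloor T/\eta\rfloor$, so that $N\ge2n$ for small $\eta$. Lemmas 5 and 6 and Markov's inequality give

$$\mathbb P\big(\|X^{(N)}-x^*\|_B^2>\epsilon\ \big|\ X^{(0)}=x_0\big)\le\frac{\eta\,(\sigma^2+K\eta^{1/3})}{g\,\epsilon}+KT\eta^{1/3}.\tag{6}$$

Since $\|x^*\|=\mu_1^{-1/2}$ and $\mu_1\le\|B\|\le\sqrt{C_1}$, independence yields

$$\sigma\le\sqrt{C_0}\,\mu_1^{-1/2}+\sqrt{C_0C_1}\,\mu_1^{-3/2}\le2\sqrt{C_0C_1}\,\mu_1^{-3/2}.$$

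Consequently,

$$\frac{\eta\sigma^2}{g\epsilon}\le\frac{4c\cdot\mathsf{gap}}{d\mu_1^2\,g}\le\frac15.$$

The other terms of (6) vanish as $\epsilon\to0$. By symmetry, the same holds with $-x^*$ when $x_0$ has negative first coordinate. Thus the conditional probability of success has lower limit at least $4/5$ for almost every $X^{(0)}$. By Fatou's lemma, so does the unconditional probability, which therefore exceeds $3/4$ for small $\epsilon$.

Finally, $\log(1/\eta)$ and the logarithm in $T_\epsilon$ both equal $\log(1/\epsilon)$ plus a constant. Their ratio is eventually at most $2$, which gives the bound on $T$. $\square$

If $X^{(0)}$ is admissible only with some probability greater than $3/4$, the same proof works with a smaller $c$.

One may also read "as $\eta\to0$" in [10] with $\epsilon$ held fixed. Lemma 5 shows that $w^\eta(t)\to B^{1/2}y(t)$ in probability, and (5) then gives a fully explicit time. For $A\succeq0$, the limiting error is at most $\epsilon$ once

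$$t\ge\frac{\Phi(x_0)}{2\,\mathsf{gap}}+\frac1{2m\,\mathsf{gap}}\log\frac{\|B\|}{m\epsilon}.$$

A uniformly random unit vector has squared first coordinate at least $1/(25d)$ with probability at least $4/5$. In that case $\Phi(x_0)\le1+\mu_1^{-1}\log(25d/\mu_1)$. The dimension thus costs time $\log d/(2\mu_1\mathsf{gap})$, which is less than its contribution to $T_\epsilon$.

### 3.3 Extension to Noncommuting Matrices

Li et al. [10] suspected that simultaneous orthogonal diagonalizability is unnecessary. Lemmas 5 and 6 use it only through (3), (4) and the symmetry of $H$, so it suffices to establish these in general. This extension is not needed for Theorem 4. It relies on two cited facts.

- **(i)** [11] If $V$ is real analytic on an open set, then a solution of $\dot z=-\nabla V(z)$ that stays in a compact subset converges to a critical point.
- **(ii)** [8, Theorem 2] Let $S$ be a $C^1$ self-map of an open subset of $\mathbb R^d$ with everywhere invertible Jacobian. The points whose orbits converge to a fixed point at which $DS$ has an eigenvalue of modulus greater than $1$ form a null set.

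**Theorem 7.** *Let Assumption 1(a) and (c) hold. Suppose that $B^{-1/2}AB^{-1/2}$ has eigenvalues $\beta_1>\beta_2\ge\dots\ge\beta_d$ with $\beta_1>0$. Put $g=\min\{\beta_1-\beta_2,\beta_1\}$ and $\gamma=g\,\lambda_{\min}(B)$. Let $X^{(0)}$ be independent of the samples, have a density, and lie almost surely in $\mathcal C=\{x:x^\top Ax>0\}$. Fix $a>0$ with $a\sigma^2\le g/5$, and set $\eta=a\epsilon$ and $N=\lfloor3\log(1/\eta)/(\gamma\eta)\rfloor$. Then for all sufficiently small $\epsilon$,*

$$\mathbb P\Big(\min_\pm\|X^{(N)}\pm x^*\|_B^2\le\epsilon\Big)\ge\frac34.$$

*Proof.* The matrix $H=\beta_1B-A+2\beta_1Bx^*x^{*\top}B$ is symmetric. The eigenvalues of $B^{-1/2}HB^{-1/2}$ are $2\beta_1$ and $\beta_1-\beta_i$ for $i\ge2$, which proves (3).

Write $q=x^\top Ax$ and $b=x^\top Bx$. On $\mathcal C$, consider $V=b-\log q$, a variational function of the kind used in [1, 12]. Then

$$f=-\tfrac q2\,\nabla V.$$

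Since $V\ge b-\log(\beta_1b)$ and $q\ge e^{-V}$, the sublevel sets of $V$ are compact subsets of $\mathcal C$. Hence $y$ exists for all time and is a gradient trajectory, with time rescaled by a factor bounded above and away from zero. By (i), it converges to a point $x$ with $Ax=qBx$ and hence $b=1$.

If $x\ne\pm x^*$, then $q<\beta_1$ and $x^\top Bx^*=0$. The symmetric matrix $Df(x)=A-qB-2qBxx^\top B$ then satisfies $x^{*\top}Df(x)x^*=\beta_1-q>0$. So the Jacobian $e^{Df(x)}$ of the time-one map has an eigenvalue greater than $1$.

By (ii), $y(t)\to\pm x^*$ for almost every $x_0\in\mathcal C$. The last step in the proof of Lemma 3 now gives (4). Thus (6) holds, and Fatou's lemma finishes the proof as before. $\square$
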